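# Necessary and Sufficient Q-Matrix Conditions for Nonparametric Classification in Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods for cognitive diagnosis are meant to classify subjects from small samples without calibrated items. Their consistency has been proved for a fixed number of attributes and for tests with many single-attribute items. This article determines which tests allow such classification. We consider every Q-matrix with a bounded number of attributes per item, any total number of attributes, and any population in which no attribute is nearly determined by the others. Over all monotone models, the minimax error is $\exp\{-\Theta(\min(N,\nu))\}$. Here $N$ is the sample size, and $\nu$ is the largest number such that each attribute is required by $\nu$ items that pairwise share no other attribute. If the response probabilities within each item are separated, the columns of the Q-matrix must be distinct, and $\nu$ is then replaced by the smallest column sum. Neither condition calls for a single-attribute item. In particular, $K$ dependent attributes can be recovered exactly in polynomial time from $O(\log K)$ subjects and $O(K\log K)$ items, none of which measures one attribute alone.

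## 1 Introduction

A cognitive diagnosis model (CDM) describes each subject by a vector of binary attributes, such as skills mastered or disorders present. A Q-matrix records the attributes that each test item requires, and the aim is to infer the attributes from the responses.

Common parametric CDMs include the DINA model (Junker and Sijtsma, 2001), the DINO model (Templin and Henson, 2006) and the GDINA model (de la Torre, 2011). Fitting them can take more subjects than a classroom provides. This motivated the nonparametric classification (NPC) method of Chiu and Douglas (2013), its general version GNPC (Chiu et al., 2018), and the modified GNPC method (Ma et al., 2023).

Wang and Douglas (2015) proved consistency of the NPC method. The first results for GNPC assumed a consistent initial classification or a calibration sample (Chiu and Köhn, 2019; Ma et al., 2023). Cui et al. (2025), whose work is our starting point, removed that assumption. In their theory the number $K$ of attributes is fixed, all $2^K$ profiles occur in the sample, and each attribute has a growing number of *pure items*, which require that attribute alone. Many tests have few pure items, and a small sample contains few of the profiles. Which of these conditions are needed for diagnosis without calibration has remained unknown.

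We answer this question for Q-matrices with bounded row sums. For each such matrix and each sample size, we find the logarithm of the minimax classification error up to constants that do not depend on the matrix or on $K$. We do this for the class of all monotone CDMs and for the separated class of Cui et al. (2025). Each result gives a necessary and sufficient condition for consistency. The upper bounds come from a new procedure that finds, for each subject, multi-attribute items that act as pure items for that subject. It never estimates the joint distribution of the attributes.

Section 2 sets out the model and reviews existing results. Section 3 states the theorems, Section 4 describes the procedure, and Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2 Model Setup and Nonparametric Methods

There are $N$ subjects, $J$ items and $K$ attributes. The Q-matrix $\mathbf Q=(q_{j,k})\in\{0,1\}^{J\times K}$ is known, and item $j$ requires the attributes in $\mathcal K_j=\{k:q_{j,k}=1\}$. We assume $1\le|\mathcal K_j|\le d$. We write $[n]=\{1,\dots,n\}$, and $\alpha_S$ for the restriction of a vector $\alpha$ to $S$.

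The profiles $\alpha_1,\dots,\alpha_N\in\{0,1\}^K$ are drawn independently from an unknown distribution $p$. They form the rows of $\mathbf A=(\alpha_{i,k})$. Given $\mathbf A$, the responses $R_{i,j}$ are independent Bernoulli variables with means $\theta_j(\alpha_i)$. The item response functions $\mathbf\Theta=(\theta_j)$ are unknown and satisfy

$$\alpha_{\mathcal K_j}=\alpha'_{\mathcal K_j}\ \Longrightarrow\ \theta_j(\alpha)=\theta_j(\alpha').\tag{1}$$

For a function $f$ on $\{0,1\}^K$, let $\partial_kf(\alpha)$ be its value with $\alpha_k$ set to 1 minus its value with $\alpha_k$ set to 0.

**Parametric CDMs.** In the DINA model, $\theta_j$ takes a high value when all attributes in $\mathcal K_j$ are present and a low value otherwise. In the DINO model, one of these attributes is enough for the high value. The GDINA model allows a separate value for each pattern on $\mathcal K_j$.

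**Nonparametric CDMs.** The NPC and GNPC methods minimize

$$\ell(\mathbf A,\mathbf\Theta)=\sum_{i=1}^N\sum_{j=1}^J\{R_{i,j}-\theta_j(\alpha_i)\}^2\tag{2}$$

under different constraints on $\mathbf\Theta$. The modified GNPC estimator, as analyzed by Cui et al. (2025), is the global minimizer over all $\mathbf A$ and all nondecreasing $\theta_j$ satisfying (1).

**Limitations of existing results.** Under the DINA model, all profiles are distinguishable exactly when every attribute has a pure item (Chiu et al., 2009). Zhang et al. (2013) studied attribute-specific classification when this completeness condition fails.

Cui et al. (2025) assume that a fraction $\delta_J$ of the items is pure for each attribute. They obtain an error of order $1/(\delta_J\sqrt J)$, up to a logarithmic factor. Gu and Xu (2023) allow $K$ to grow, but they also assume pure items and the presence of every profile, so that $N\ge 2^K$. Both results concern global optimizers of combinatorial problems.

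Efficient methods are known in other settings. Lyu and Gu (2025) attain the optimal exponential error in unrestricted latent class models in which every class is well represented. Gu et al. (2026) recover many binary attributes in additive models, provided that the sample contains each single-attribute profile.

Identifiability of population parameters without pure items has been studied by Kivva et al. (2021), Lee and Gu (2025) and Lin and Xu (2026). Those results do not bound the error in classifying a subject. For continuous factors, Chen et al. (2020) found a necessary and sufficient design condition in generalized linear models of fixed dimension. We know of no such characterization for nonparametric CDMs.

## 3 Main Results

Fix $d\ge1$, $0<\gamma\le2^{-d-1}$ and $0<\epsilon\le1/2$. The letters $c$ and $C$ denote positive constants that depend only on $(d,\gamma,\epsilon)$ and may change from line to line.

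**Assumption 1.** Each $\theta_j$ is nondecreasing in every attribute, and $\max_\alpha\partial_k\theta_j(\alpha)\ge\gamma$ for every $k\in\mathcal K_j$.

**Assumption 2.** The distribution $p$ is positive, and $\epsilon\le\mathbb P(\alpha_{i,k}=1\mid\alpha_{i,l},\,l\ne k)\le1-\epsilon$ for every $k$.

Assumption 1 says that a required attribute never hurts and sometimes helps. It covers DINA, DINO and monotone GDINA items, mixed in any unknown way.

For fixed $K$, Assumption 2 amounts to the usual requirement that all profile probabilities are bounded away from zero. For large $K$ it permits strong dependence, because it is preserved under mixing. For example, it holds whenever the attributes are independent given a latent trait of any dimension and distribution, with conditional mastery probabilities in $[\epsilon,1-\epsilon]$. In percolation theory it is called the finite energy condition (Newman and Schulman, 1981).

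We study the minimax error

$$\mathcal E(\mathbf Q,N)=\inf_{\widehat{\mathbf A}}\ \sup_{\mathbf\Theta,\,p}\ \max_{i,k}\ \mathbb P(\widehat\alpha_{i,k}\ne\alpha_{i,k}).\tag{3}$$

An estimator may use the responses, $\mathbf Q$, and the bounds $(d,\gamma,\epsilon)$.

A *star* at $k$ is a set of items that all require $k$ and no two of which share another attribute. Let $\pi_k$ be the number of pure items for $k$, let $\nu_k$ be the size of the largest star at $k$, and let $m_k$ be the number of items requiring $k$. Define

$$\pi=\min_k\pi_k,\qquad \nu=\min_k\nu_k,\qquad m=\min_km_k.$$

Then $\pi\le\nu\le m$.

### 3.1 Results for General Monotone CDMs

Let $\mathcal E_{\rm mon}$ denote (3) with the supremum taken under Assumptions 1 and 2.

**Theorem 1 (Monotone CDMs).** *For every $\mathbf Q$ and every $N$,*

$$2^{-1-d\min(N,\nu)}\ \le\ \mathcal E_{\rm mon}(\mathbf Q,N)\ \le\ Ce^{-c\min(N,\nu)}.$$

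*Hence, along any sequence of tests, $\mathcal E_{\rm mon}\to0$ if and only if $N\to\infty$ and $\nu\to\infty$.*

No relation among $N$, $J$ and $K$ is required. The lower bound in terms of $\nu$ holds even for a DINA model with known parameters and known $p$. Once $N$ is of order $\nu$, perfect calibration can therefore improve the minimax exponent by at most a constant factor.

Since $\nu\le\pi+K-1$, for fixed $K$ the condition is that the number of pure items diverges, however slowly. When $K$ is large, pure items can be absent altogether.

**Example 1.** Place $K>2g$ attributes on a circle, and use one item for each pair at distance at most $g$. Then $J=gK$, $\pi=0$ and $\nu=2g$. This Q-matrix is incomplete for the DINA model. Nevertheless, each attribute can be classified with error at most $Ce^{-c\min(N,g)}$, under every model satisfying Assumptions 1 and 2.

A condition such as Assumption 2 is needed for this conclusion. Let $p$ put mass $1/4$ on the zero profile and $1/4$ on the profile with attribute $k$ alone, and spread the rest uniformly. Every profile then has probability at least $2^{-K-1}$. If $\pi_k=0$, the DINA model cannot distinguish those two profiles, and every method has error at least $1/4$.

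The next example shows that minimizing (2) does not attain Theorem 1.

**Example 2.** Let $K=2$, let $p$ be uniform, and use the DINA model with response probabilities $1/4$ and $3/4$. Take $N$ pure items for each attribute and $J_N$ items requiring both. If $J_N$ grows fast enough, the modified GNPC estimator misclassifies a fraction at least $1/2-o_p(1)$ of the subjects, although $\mathcal E_{\rm mon}\le Ce^{-cN}$.

### 3.2 Results for Separated CDMs

The following is Assumption 1 of Cui et al. (2025). It excludes DINA and DINO items that require more than one attribute.

**Assumption 3.** $|\theta_j(\alpha)-\theta_j(\alpha')|\ge\gamma$ whenever $\alpha_{\mathcal K_j}\ne\alpha'_{\mathcal K_j}$.

Let $\mathcal E_{\rm sep}$ denote (3) with the supremum taken under Assumptions 1–3.

**Theorem 2 (Separated CDMs).** *If two columns of $\mathbf Q$ are equal, then $\mathcal E_{\rm sep}(\mathbf Q,N)\ge1/4$ for every $N$. Otherwise,*

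$$2^{-1-2\min(N,m)}\ \le\ \mathcal E_{\rm sep}(\mathbf Q,N)\ \le\ Ce^{-c\min(N,m)}.$$

*Hence $\mathcal E_{\rm sep}\to0$ if and only if $N\to\infty$, $m\to\infty$, and the columns are eventually distinct.*

Under separation, pure items are thus unnecessary even for fixed $K$. Two columns may be nested, and they need differ in only one entry. For instance, take one item $(1,1,0)$, one item $(0,1,1)$, and $J-2$ items $(1,1,1)$. The error is exponentially small in $\min(N,J)$. If either of the first two items is deleted, it is at least $1/4$.

For long tests and large samples, the constant in the exponent can also be found, to leading order in $\gamma$.

**Theorem 3 (Leading constant).** *Suppose that the columns are distinct, $m/\log(2K)\to\infty$ and $N/m\to\infty$. Then, for a constant $C_d$ depending only on $d$,*

$$\frac{\gamma^2}2-o(1)\ \le\ -\frac1m\log\mathcal E_{\rm sep}(\mathbf Q,N)\ \le\ \frac{\gamma^2}2+C_d\gamma^3+o(1).$$

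### 3.3 Exact Recovery and Item Parameters

Given $\widehat{\mathbf A}$, let $\widehat\theta_j(\alpha)$ be the mean response to item $j$ among subjects whose estimated profile agrees with $\alpha$ on $\mathcal K_j$. Set it to zero if there are none.

**Theorem 4 (Exact recovery in polynomial time).** *Put $\rho=\nu$ under Assumptions 1 and 2, or $\rho=m$ under Assumptions 1–3 with distinct columns. Suppose that $\min(N,\rho)\ge C\log(2NK)$. There is an estimator, computable in time polynomial in $N$ and $J$ for fixed $(d,\gamma,\epsilon)$, such that with probability at least $1-1/N$,*

$$\widehat{\mathbf A}=\mathbf A\qquad\text{and}\qquad\max_{j,\alpha}|\widehat\theta_j(\alpha)-\theta_j(\alpha)|\le C\sqrt{\frac{\log(2NJ)}N}.$$

In Example 1, it suffices to take $N$ and $g$ of order $\log K$. The sample then contains only $O(\log K)$ of the $2^K$ profiles.

## 4 The Classification Procedure

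We call the settings of Theorems 1 and 2 the *monotone case* and the *separated case*. A *family* for attribute $l$ is a star at $l$ in the monotone case, and any set of items requiring $l$ in the separated case. Put

$$\zeta=\frac{\gamma^2}{64},\quad\Delta=\frac{\gamma\epsilon^d}{10},\quad\lambda=\frac{\epsilon}{4d},\quad\kappa=\frac{\lambda\zeta}4,\quad D=\lfloor d/\Delta\rfloor,\quad\tau=\kappa^D.$$

**Scores.** Let $W_l$ be a subject's mean response on a family for $l$. For a set $B$ of at most $d$ attributes and a target pattern $b\in\{0,1\}^B$, define

$$V(B,b)=\sum_{l\in B}\{b_lW_l+(1-b_l)(1-W_l)\}\in[0,d].\tag{4}$$

A high score does not by itself imply $\alpha_B=b$, because the scores are confounded by other attributes. However, correcting one wrong attribute raises the expected score by a fixed amount. By Assumption 2, it also changes the probability of the profile by a bounded factor. Many wrong cases at one score level therefore force many cases at a higher level. Just below a sharp drop in the score distribution, few cases can be wrong, and such a drop must occur because the scores are bounded.

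**Selection rule.** Given $V_1,\dots,V_r\in[0,d]$, let $I_h=\{u:V_u\ge h\Delta\}$. Select $I=I_h$ for the smallest integer $h\ge0$ with $|I_{h+1}|\le\kappa|I_h|$. Since $I_{D+1}$ is empty,

$$h\le D\qquad\text{and}\qquad|I|\ge\tau r.\tag{5}$$

The sample is split into halves. Each half is used for calibration when the other is classified.

**Calibration.** In the monotone case, fix an item $j$ and a pattern $a$ on $\mathcal K_j$. Compute $V(\mathcal K_j,a)$ for each subject, using families that avoid $j$. Apply the selection rule *across subjects*, and let $\widetilde\theta_j(a)$ be the mean response to item $j$ among those selected. The separated case uses a different calibration, given in Step 4 of the proof.

**Classification.** For attribute $k$, choose a set $\mathcal F$ of items requiring $k$ and a small attribute set $H\ni k$ such that the blocks $B_j=\mathcal K_j\setminus H$, $j\in\mathcal F$, are disjoint.

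- In the monotone case, $\mathcal F$ is a star, $H=\{k\}$, and the target $b_j$ is a pattern on $B_j$ that maximizes $\partial_k\widetilde\theta_j$.
- In the separated case, Lemma 3 supplies $\mathcal F$ and $H$, and every target is the all-one pattern.

For one subject, compute the scores $V(B_j,b_j)$ using families that avoid $\mathcal F$. Apply the selection rule *across items* to obtain $I\subseteq\mathcal F$. Report coordinate $k$ of a minimizer of

$$\sum_{j\in I}\{R_{i,j}-\widetilde\theta_j(a,b_j)\}^2\quad\text{over }a\in\{0,1\}^H.\tag{6}$$

Here $(a,b_j)$ is the pattern equal to $a$ on $H$ and to $b_j$ on $B_j$. This is the GNPC assignment step, restricted to items on which the subject's remaining attributes are mostly known.

Several ingredients have precedents. Attribute sum scores were used by Chiu et al. (2009). Treating extreme observations as labeled resembles identification at infinity (Chamberlain, 1986) and mixture proportion estimation (Blanchard et al., 2010). Counting local modifications is a standard use of finite energy in percolation. Stars are sunflowers in the sense of Erdős and Rado (1960). Allowing a larger kernel $H$ and enumerating its values follows the "daisy" method of Gur and Lachish (2021). The step that is new here is Lemma 1, which shows that the selection rule works within a single subject, for any overlap among the families and without knowledge of $p$.

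## 5 Discussion

Theorems 1 and 2 identify what a test must provide for diagnosis without calibration. If nothing beyond monotonicity is known, each attribute must appear in many items that otherwise do not overlap. If the items are separated, each attribute must appear often, and no two attributes may always appear together. In both cases, the sample size needed for a given error per attribute does not depend on $K$.

The constants in the upper bounds of Theorems 1, 2 and 4 are very conservative, since $\tau$ is exponentially small in $d/(\gamma\epsilon^d)$. We have not studied the procedure numerically and make no claim about its performance at usual test lengths. The correct dependence of the exponent on $(d,\gamma,\epsilon)$ in the monotone case is open. So is the corresponding characterization under attribute hierarchies, which violate Assumption 2.

---

# Supplementary Material

Section A collects preliminary facts. Sections B and C prove the upper and lower bounds in Theorems 1 and 2. Section D proves Theorems 3 and 4, and Section E treats Example 2.

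## A Preliminaries

Assumption 2 has two consequences. First, any pattern on $s$ attributes has probability at least $\epsilon^s$, conditionally on any of the other attributes. Second,

$$p(x')\ge\epsilon^sp(x)\quad\text{if $x$ and $x'$ differ in $s$ coordinates.}\tag{A.1}$$

The distribution of the whole matrix $\mathbf A$ also satisfies (A.1).

Let $\mathcal G$ be a star at $k$ that is maximal under inclusion, and let $Z$ be the set of attributes other than $k$ that its items require. Then $\mathcal G$ contains every pure item for $k$, and every other item requiring $k$ requires an attribute in $Z$. In any star at $k$, each attribute of $Z$ occurs at most once. Therefore

$$\nu_k\le\pi_k+|Z|\le d|\mathcal G|.\tag{A.2}$$

In particular, a greedy search finds a star of size at least $\nu_k/d$.

## B Proofs of the Upper Bounds in Theorems 1 and 2

### B.1 Outline of the proof

**Step 1:** Show that the selection rule returns mostly blocks that match their targets.

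**Step 2:** Bound the error of (6) when the item parameters are known approximately.

**Step 3:** Calibrate the items in the monotone case.

**Step 4:** Calibrate the items in the separated case.

**Step 5:** Combine calibration and classification.

### B.2 First half of the proof: classification

**Step 1.** We state the selection lemma in a form that applies both across items and across subjects.

Let $X$ be a random binary vector whose distribution $p$ satisfies (A.1). Let $B_1,\dots,B_r$ be disjoint, possibly empty blocks of at most $d$ coordinates, with targets $b_u\in\{0,1\}^{B_u}$. For each $u$, let $v_u(x)$ be a sum of at most $d$ terms. Each term is an average of $[0,1]$-valued functions, each of which depends on at most $d$ coordinates of $x$.

We use three definitions.

- Block $u$ is *wrong* at $x$ if $x_{B_u}\ne b_u$.
- A *correction* of $x$ chooses at most $\Delta r/d$ wrong blocks and flips, in each, one coordinate that disagrees with the target.
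- Block $u$ is *responsive* at $x$ if every correction involving $u$ raises $v_u$ by at least $4\Delta$. This holds vacuously if $u$ is not wrong.

**Lemma 1.** *With probability at least $1-Ce^{-cr}$, the following holds for all $V_1,\dots,V_r\in[0,d]$. If all but at most $\kappa\tau r$ blocks are responsive at $X$ and satisfy $|V_u-v_u(X)|\le\Delta$, then the selected set $I$ contains at most $\zeta|I|$ wrong blocks.*

**Proof.** Let $Y_h(x)$ be the set of wrong, responsive blocks with $v_u(x)\ge(h-1)\Delta$, and let

$$U_h(x)=\{u:v_u(x)\ge(h+2)\Delta\}.$$

Suppose that the implication fails, with $I=I_h$. By (5), there are at most $\kappa|I|$ exceptional blocks. Hence

$$|Y_h(X)|\ge(\zeta-\kappa)|I|\ge\frac{\zeta|I|}2,\qquad|U_h(X)|\le|I_{h+1}|+\kappa|I|\le2\kappa|I|\le\lambda|Y_h(X)|.$$

Thus, for some $h\le D$ and some integer $y\in[\zeta\tau r/2,\,r]$, the vector $X$ lies in

$$E=\{x:|Y_h(x)|=y,\ |U_h(x)|\le\lambda y\}.$$

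Fix $h$ and $y$, and put

$$s=\left\lfloor\frac{\lambda\Delta y^2}{2d^2r}\right\rfloor\le\min(y,\Delta r/d).$$

For $x\in E$ and $T\subseteq Y_h(x)$ with $|T|=s$, obtain $x^T$ by flipping the first disagreeing coordinate in each block of $T$. This is a correction, so responsiveness gives

$$T\subseteq U_{h+1}(x^T).\tag{B.1}$$

If $T$ is chosen uniformly, each coordinate is flipped with probability at most $s/y$. The form of $v_u$ then gives $\mathbb E_T|v_u(x^T)-v_u(x)|\le d^2s/y$ for every $u$. A block in $U_{h+1}(x^T)\setminus U_h(x)$ has gained more than $\Delta$. The expected number of such blocks is therefore at most $rd^2s/(y\Delta)\le\lambda y/2$. By Markov's inequality, at least half of the sets $T$ satisfy

$$|U_{h+1}(x^T)|\le2\lambda y.\tag{B.2}$$

Now fix a vector $z$, and count the pairs $(x,T)$ that satisfy (B.2) and have $x^T=z$. Such a pair is determined by $T$ and by the flipped coordinate in each of its blocks. By (B.1) and (B.2), the number of pairs is at most

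$$\binom{\lfloor2\lambda y\rfloor}{s}d^s\le(2\lambda d)^s\binom ys=\Big(\frac\epsilon2\Big)^s\binom ys.$$

Summing over all pairs that satisfy (B.2), and using (A.1), we obtain

$$\frac12\binom ys\epsilon^s\,\mathbb P(X\in E)\le\sum_{(x,T)}p(x^T)\le\Big(\frac\epsilon2\Big)^s\binom ys.$$

Hence $\mathbb P(X\in E)\le2^{1-s}$, and $s\ge cr-1$. A union bound over at most $(D+1)r$ pairs $(h,y)$ completes the proof. $\square$

The next lemma verifies responsiveness for the scores (4). Write $w_l(\alpha)$ and $v(\alpha)$ for the conditional means of $W_l$ and $V(B,b)$ given the subject's profile $\alpha$. The function $v$ has the form required in Lemma 1.

**Lemma 2.** *Suppose that the scores use families of size $n$. With probability at least $1-Ce^{-cn}$, we have $|V(B,b)-v(\alpha)|\le\Delta$, and the following holds for every $s\ge1$. Flip one disagreeing coordinate in $B$ and $s-1$ coordinates outside $B$.*

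*(a) In the monotone case, $v$ rises by at least $5\Delta-ds/n$.*

*(b) In the separated case, if $b$ is the all-one pattern and all flips are from 0 to 1, then $v$ rises by at least $5\Delta$.*

**Proof.** By Hoeffding's inequality, $|W_l-w_l(\alpha)|\le\Delta/d$ for all $l\in B$, except with probability $Ce^{-cn}$.

In the separated case, $\partial_lw_l\ge\gamma\ge5\Delta$ everywhere and every $w_l$ is nondecreasing. This proves (b).

In the monotone case, each item in the star for $l$ has a pattern of its other attributes at which $\partial_l\theta_j\ge\gamma$. These patterns involve disjoint sets of attributes. The number of them that occur therefore stochastically dominates a Binomial$(n,\epsilon^d)$ variable. The other items contribute nonnegative differences. Hence, except with probability $e^{-\epsilon^dn/8}$,

$$\partial_lw_l(\alpha)\ge\gamma\epsilon^d/2=5\Delta.$$

Suppose this holds for all $l\in B$. Flip the coordinate $l\in B$ first, which raises its own term in $v$ by at least $5\Delta$. Any attribute other than $l'$ occurs in at most one item of the star for $l'$, so flipping it changes $w_{l'}$ by at most $1/n$. All remaining changes thus total at most $ds/n$. This proves (a). $\square$

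**Step 2.** The separated case needs a substitute for a large star.

**Lemma 3.** *Among any $n$ items requiring $k$, one can find in polynomial time a set $\mathcal F$ of $r\ge cn$ items, and a set $H\ni k$ with $|H|\le1+\zeta^2\tau r$, such that the sets $\mathcal K_j\setminus H$, $j\in\mathcal F$, are disjoint.*

**Proof.** Let $M=\lceil2d^2/(\zeta^2\tau)\rceil$. The degree of an attribute is the number of the $n$ items that require it. Consider the intervals $[M^u,M^{u+1})$ for $u=0,\dots,2d-1$. The degrees of one item's attributes meet at most $d$ of them. So for some $u$, at most $n/2$ items have an attribute with degree in the $u$th interval. Discard those items.

Let $H$ consist of $k$ and all attributes of degree at least $M^{u+1}$. Then $|H|\le1+dn/M^{u+1}$. In the remaining items, every attribute outside $H$ has degree below $M^u$.

Choose items greedily, each time removing the chosen item and all items that share an attribute outside $H$ with it. Each choice removes at most $dM^u$ items, so $r\ge n/(2dM^u)$. This gives $r\ge cn$ and $|H|\le1+2d^2r/M\le1+\zeta^2\tau r$. $\square$

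**Proposition 1.** *Suppose that every attribute has a family of size $n+1$, and fix $k$. Rule (6) can be implemented with $|\mathcal F|\le n$, using responses to at most $n+dn^2$ items chosen from $\mathbf Q$ alone. Let $\widetilde\theta_j$, $j\in\mathcal F$, be fixed $[0,1]$-valued functions satisfying (1), with $\|\widetilde\theta_j-\theta_j\|_\infty\le2\zeta$. Then the rule misclassifies attribute $k$ with probability at most $Ce^{-cn}$.*

**Proof.** In the monotone case, take a star of $r=n$ items. In the separated case, apply Lemma 3. Each attribute in a block $B_j$ occurs in exactly one item of $\mathcal F$, so it has a family of size $n$ that avoids $\mathcal F$. Use these families for the scores.

Apply Lemma 2 to every block. A correction has $s\le\Delta r/d\le\Delta n/d$. Thus, except with probability $Ce^{-cn}$, all blocks are responsive and all scores are within $\Delta$ of their conditional means. Now apply Lemma 1 to the subject's profile $\alpha$. Except with probability $Ce^{-cn}$, the set $I$ contains at most $\zeta|I|$ wrong blocks.

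Condition on $\alpha$ and on the responses outside $\mathcal F$, and suppose that this last event holds. The set $I$ is then fixed, and the responses $R_j$, $j\in I$, are independent with means $\theta_j(\alpha)$. Fix $a\in\{0,1\}^H$ with $a_k\ne\alpha_k$. For every $j\in\mathcal F$,

$$|\theta_j(a,b_j)-\theta_j(\alpha_H,b_j)|\ge\gamma/2.$$

In the separated case this follows from Assumption 3. In the monotone case, the choice of $b_j$ makes the left side at least $\gamma-8\zeta$.

Consider the difference

$$\{R_j-\theta_j(a,b_j)\}^2-\{R_j-\theta_j(\alpha_H,b_j)\}^2.$$

Its mean is at least $\gamma^2/4\ge16\zeta$ if block $j$ is not wrong, and at least $-1$ otherwise. Replacing $\theta_j$ by $\widetilde\theta_j$ changes it by at most $8\zeta$.

The loss (6) at $a$ minus the loss at $\alpha_H$ is therefore a sum of $|I|$ independent variables in $[-1,1]$, with total mean at least

$$\{16\zeta(1-\zeta)-\zeta-8\zeta\}|I|\ge6\zeta|I|.$$

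By Hoeffding's inequality and (5), it is nonpositive with probability at most $e^{-18\zeta^2\tau r}$. There are at most $2^{|H|}\le2e^{\zeta^2\tau r}$ choices of $a$, and $r\ge cn$. A union bound proves the claim. $\square$

### B.3 Second half of the proof: calibration

**Proposition 2.** *There is a constant $n_0$ with the following property. Suppose that every attribute has a family of size $n_0$ and, in the separated case, that the columns of $\mathbf Q$ are distinct. For each item $j$, one can compute from $N$ subjects, in polynomial time, a $[0,1]$-valued estimate satisfying (1) and*

$$\mathbb P(\|\widetilde\theta_j-\theta_j\|_\infty>2\zeta)\le Ce^{-cN}.$$

Steps 3 and 4 prove this proposition.

**Step 3.** Consider the monotone case. Choose a constant $n\ge d/\Delta$ for which the failure probability in Lemma 2 is at most $\kappa\tau/2$. With $n_0\ge n+1$, there are stars of size $n$ that avoid item $j$.

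Fix a pattern $a$ on $\mathcal K_j$. Apply Lemma 1 to $X=\mathbf A$, with the $N$ blocks $\{i\}\times\mathcal K_j$, the common target $a$, and the subjects' scores $V(\mathcal K_j,a)$.

The mean score of subject $i$ depends only on row $i$, in which a correction flips at most one coordinate. Lemma 2(a) with $s=1$ therefore shows that block $i$ is responsive, and its score accurate, whenever the event of that lemma holds for subject $i$. These events are independent across subjects. By Hoeffding's inequality, at most $\kappa\tau N$ of them fail, except with probability $Ce^{-cN}$.

Thus, except with probability $Ce^{-cN}$, at least a fraction $1-\zeta$ of the selected subjects have pattern $a$. The selection does not use item $j$. Given $\mathbf A$ and the responses to the other items, $\widetilde\theta_j(a)$ is then an average of at least $\tau N$ independent Bernoulli variables, and its mean is within $\zeta$ of $\theta_j(a)$. Hoeffding's inequality and a union bound over $a$ prove the monotone case.

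**Step 4.** Consider the separated case, and call the item to be calibrated $j_0$. Let $\mathcal T$ contain $j_0$ and, for each pair of attributes in $\mathcal K_{j_0}$, one item that requires exactly one of the two. Such items exist because the columns are distinct. Put $\mathcal U=\bigcup_{j\in\mathcal T}\mathcal K_j$, so that $|\mathcal T|\le d^2$ and $|\mathcal U|\le d^3$. Define

$$\mathcal P(\mathbf\Theta)=\{(\theta_j(\alpha))_{j\in\mathcal T}:\alpha\in\{0,1\}^{\mathcal U}\}.$$

Let $d_H$ be the Hausdorff distance in the supremum norm. We first show that this unlabeled set determines the labeled parameters of $j_0$. The use of intersections below parallels the conditions of Chen et al. (2020) and Kivva et al. (2021). Monotonicity is what permits nested columns.

**Lemma 4.** *Suppose that $\mathbf\Theta$ and $\mathbf\Theta'$ satisfy (1) and Assumptions 1 and 3 on $\mathcal T$. If $d_H(\mathcal P(\mathbf\Theta),\mathcal P(\mathbf\Theta'))\le2\zeta$, then $\|\theta_{j_0}-\theta'_{j_0}\|_\infty\le2\zeta$.*

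**Proof.** For each $\alpha\in\{0,1\}^{\mathcal U}$, choose $\sigma(\alpha)$ with $|\theta_j(\alpha)-\theta'_j(\sigma(\alpha))|\le2\zeta$ for all $j\in\mathcal T$. Call $S\subseteq\mathcal U$ *stable* if any two profiles agree on $S$ exactly when their images under $\sigma$ do. Since $4\zeta<\gamma$, Assumption 3 makes every $\mathcal K_j$, $j\in\mathcal T$, stable.

Unions of stable sets are stable. In particular $\mathcal U$ is stable, so $\sigma$ is a bijection.

Intersections of stable sets are also stable. If $\alpha$ and $\beta$ agree on $S\cap S'$, some profile agrees with $\alpha$ on $S$ and with $\beta$ on $S'$. Its image shows that $\sigma(\alpha)$ and $\sigma(\beta)$ agree on $S\cap S'$. The same argument applies to $\sigma^{-1}$.

Take a maximal chain of stable sets $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_g=\mathcal K_{j_0}$. Each step adds one attribute. Indeed, if $S_{u+1}\setminus S_u$ contained two, some $j\in\mathcal T$ would require exactly one of them. The stable set $S_u\cup(\mathcal K_j\cap S_{u+1})$ would then lie strictly between $S_u$ and $S_{u+1}$.

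The map $\sigma$ induces a bijection of the patterns on $\mathcal K_{j_0}$, which we also call $\sigma$. Because $4\zeta<\gamma$, it carries their ordering by $\theta_{j_0}$ to their ordering by $\theta'_{j_0}$. We show by induction on $u$ that it leaves the coordinates in $S_u$ unchanged.

Suppose this holds for $u$, and write $S_{u+1}=S_u\cup\{k\}$. Then $\sigma$ maps each face $\{a:a_{S_u}=x\}$ onto itself. On this face, both $\theta_{j_0}$ and $\theta'_{j_0}$ have the unique maximizer $(x,\mathbf 1)$, so $\sigma$ fixes that point. A point $a$ of the face has $a_k=1$ exactly when it agrees with $(x,\mathbf 1)$ on $S_{u+1}$. Stability of $S_{u+1}$ gives $\sigma(a)_k=a_k$.

Hence the induced map is the identity, which proves the lemma. $\square$

It remains to estimate $\mathcal P(\mathbf\Theta)$. Put $\omega=\epsilon^{d^3}/4$ and $\eta=\omega\zeta/(15d^2)$.

Delete the items in $\mathcal T$, and apply Proposition 1 to each attribute in $\mathcal U$, with the true parameters and a large constant $n$. This is possible if $n_0\ge n+1+d^2$. We obtain a set $\mathcal L$ of $L\le C$ items, disjoint from $\mathcal T$, such that some function of a subject's responses on $\mathcal L$ equals $\alpha_{\mathcal U}$ with probability at least $1-\eta$. That function depends on $\mathbf\Theta$ and is used only in the analysis. The set $\mathcal L$ depends on $\mathbf Q$ alone.

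Group the subjects by their response patterns on $\mathcal L$. Let $\widehat P_i$ be the mean response vector on $\mathcal T$ in the group of subject $i$. Let $P_i=(\theta_j(\alpha_i))_{j\in\mathcal T}$, and let $P_i^*$ be the same vector evaluated at the profile predicted from $\mathcal L$. The vector $P_i^*$ is constant within groups.

By Hoeffding's inequality, the following hold except with probability $Ce^{-cN}$.

1. Every point of $\mathcal P(\mathbf\Theta)$ equals $P_i$ for at least $3\omega N$ subjects.
2. $P_i^*\ne P_i$ for at most $2\eta N$ subjects.
3. $|\sum_{i\in G}(R_{i,j}-P_{i,j})|\le2^{-L}\eta N$ for every group $G$ and every $j\in\mathcal T$.

For the third statement, condition on $\mathbf A$ and the responses on $\mathcal L$. The last two statements give, for each $j\in\mathcal T$,

$$\sum_i|\widehat P_{i,j}-P^*_{i,j}|=\sum_G\Big|\sum_{i\in G}(R_{i,j}-P^*_{i,j})\Big|\le3\eta N,\qquad\sum_i|\widehat P_{i,j}-P_{i,j}|\le5\eta N.$$

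Call subject $i$ accurate if $\|\widehat P_i-P_i\|_\infty\le\zeta/3$. At most $15d^2\eta N/\zeta=\omega N$ subjects are inaccurate.

Let $\widehat{\mathcal P}$ consist of those $\widehat P_i$ for which at least $2\omega N$ subjects $i'$ satisfy $\|\widehat P_{i'}-\widehat P_i\|_\infty\le2\zeta/3$. One of those subjects is accurate, so each retained vector is within $\zeta$ of $\mathcal P(\mathbf\Theta)$. Conversely, each point of $\mathcal P(\mathbf\Theta)$ has at least $2\omega N$ accurate subjects, and their vectors are retained. Hence $d_H(\widehat{\mathcal P},\mathcal P(\mathbf\Theta))\le\zeta$.

Choose any $\mathbf\Theta'$ on $\mathcal T$ that satisfies (1), Assumptions 1 and 3, and $d_H(\widehat{\mathcal P},\mathcal P(\mathbf\Theta'))\le\zeta$. Set $\widetilde\theta_{j_0}=\theta'_{j_0}$, or zero if there is no such choice. On the event above, the true parameters are feasible, and Lemma 4 gives the required accuracy.

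The set $\widehat{\mathcal P}$ has at most $2^L$ points. After enumerating the orderings of each item's values and the matchings between points, the search reduces to a bounded number of linear feasibility problems of bounded size. This completes the proof of Proposition 2. $\square$

**Step 5.** Let $\rho=\nu$ in the monotone case and $\rho=m$ in the separated case. Take any integer $t\le\min(N,\rho)$. We may assume that $t$ exceeds a large constant, since otherwise the bound below is trivial.

Put $n=\lceil t/d\rceil-1$. Families of size $n+1\ge n_0$ can be found for all attributes, using (A.2) in the monotone case.

Fix $i$ and $k$. Apply Proposition 2 to the half of the sample that does not contain $i$. All items in $\mathcal F$ are calibrated to accuracy $2\zeta$, except with probability $nCe^{-cN}$, and $n\le N$. These estimates are independent of subject $i$. Conditioning on them and applying Proposition 1 gives

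$$\mathbb P(\widehat\alpha_{i,k}\ne\alpha_{i,k})\le Ce^{-ct}.\tag{B.3}$$

Taking $t=\min(N,\rho)$ proves both upper bounds. $\square$

## C Proofs of the Lower Bounds in Theorems 1 and 2

Let $p$ be uniform throughout. Any test between two equally likely distributions $f_0$ and $f_1$ has error at least $\frac12\sum_x\min\{f_0(x),f_1(x)\}$.

For a given $k$, list each $\mathcal K_j$ as $l_1,l_2,\dots$, with $k$ first if it occurs, and define

$$\theta_j(\alpha)=\frac18+\sum_{u=1}^{|\mathcal K_j|}2^{-u-1}\alpha_{l_u}.\tag{C.1}$$

These functions take values in $[1/8,5/8]$. They satisfy Assumptions 1 and 3 because $\gamma\le2^{-d-1}$.

**The bound in $N$.** Obtain $\mathbf\Theta'$ from (C.1) by adding $1/4$ to every $\theta_j$ with $k\in\mathcal K_j$. The responses have the same distribution under $\mathbf\Theta$, given that all subjects have attribute $k$, as under $\mathbf\Theta'$, given that none has it. Each event has probability $2^{-N}$. The two error probabilities for $\alpha_{1,k}$ thus sum to at least $2^{-N}$, and both minimax errors are at least $2^{-1-N}$.

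**The bound in $m$.** Take $k$ with $m_k=m$ and use (C.1). Reveal all entries of $\mathbf A$ except $\alpha_{1,k}$. Only $m$ responses depend on that entry. Each of their $2^m$ patterns has probability at least $8^{-m}$ under both of its values. The error is therefore at least $2^{-1-2m}$.

**The bound in $\nu$.** Take $k$ with $\nu_k=\nu$, and use the DINA model with probabilities $1/4$ and $3/4$. Let $Z$ be defined as in Section A from a largest star at $k$. With probability $2^{-|Z|}$, subject 1 lacks every attribute in $Z$. On this event only the $\pi_k$ pure items depend on $\alpha_{1,k}$, and each pattern of responses to them has probability at least $4^{-\pi_k}$. By (A.2), the error is at least $2^{-1-|Z|-\pi_k}\ge2^{-1-d\nu}$.

**Equal columns.** Suppose that columns $k$ and $l$ are equal. Exchange the arguments $\alpha_k$ and $\alpha_l$ in every $\theta_j$ of (C.1). The resulting $\mathbf\Theta'$ satisfies the assumptions with the same $\mathbf Q$. The two models can be coupled to give identical responses, with columns $k$ and $l$ of $\mathbf A$ exchanged. Whenever $\alpha_{1,k}\ne\alpha_{1,l}$, an estimate of $\alpha_{1,k}$ is wrong in one of them. The two errors sum to at least $1/2$, so $\mathcal E_{\rm sep}\ge1/4$.

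This completes the proofs of Theorems 1 and 2. $\square$

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Section B remains valid for any fixed $\zeta\in(0,\gamma^2/64]$, with constants that also depend on $\zeta$. Choose $m$ items for each attribute, and calibrate their union on one half of the sample. The failure probability is at most $KmCe^{-cN}$, which is $o(e^{-m})$.

Classify each subject in the other half by minimizing the squared distance to $(\widetilde\theta_j(\beta))_j$ on these items, over all $\beta\in\{0,1\}^K$. Suppose that $\beta$ differs from the true profile $\alpha$ in $s\ge1$ attributes. At least $\max(m,sm/d)$ of the items require one of those attributes. On each such item, $g_j=\widetilde\theta_j(\alpha)-\widetilde\theta_j(\beta)$ satisfies $|g_j|\ge\gamma-4\zeta$, and on the others $g_j=0$.

The loss at $\beta$ minus the loss at $\alpha$ is $\sum_j[g_j^2+2g_j\{R_j-\widetilde\theta_j(\alpha)\}]$. Its mean is at least $\frac{\gamma-8\zeta}{\gamma-4\zeta}\sum_jg_j^2$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp\{-\xi\max(m,sm/d)\}$, where $\xi=(\gamma-8\zeta)^2/2$.

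Eventually $Ke^{-\xi m/d}\le1/2$, and then

$$\sum_{s\ge1}K^se^{-\xi\max(m,sm/d)}\le(d+2)K^de^{-\xi m}=e^{-\xi m+o(m)}.$$

Since $\zeta$ can be arbitrarily small, the first inequality follows.

For the second, let $p$ be uniform and take $k$ with $m_k=m$. With attributes listed as in (C.1), put

$$\theta_j(\alpha)=\frac12+\gamma\sum_u2^{u-1}\Big(\alpha_{l_u}-\frac12\Big).$$

These functions satisfy Assumptions 1 and 3 and lie within $2^{d-1}\gamma\le1/4$ of $1/2$.

Reveal all entries of $\mathbf A$ except $\alpha_{1,k}$. Let $f_0$ and $f_1$ be the two distributions of the $m$ relevant responses. Put $\phi=\sum_x\sqrt{f_0(x)f_1(x)}$, $\mu=\sqrt{f_0f_1}/\phi$ and $\Lambda=\log(f_1/f_0)$. By Jensen's inequality,

$$\sum_x\min(f_0,f_1)=\phi\,\mathbb E_\mu e^{-|\Lambda|/2}\ge\phi\exp(-\mathbb E_\mu|\Lambda|/2).$$

The measure $\mu$ is a product measure. By Taylor expansion, an item with probabilities $\bar\theta\pm\gamma/2$ contributes $\gamma^2/\{8\bar\theta(1-\bar\theta)\}+O(\gamma^4)$ to $-\log\phi$. It contributes $O(\gamma^3)$ to $\mathbb E_\mu\Lambda$ and $O(1)$ to the variance of $\Lambda$. Since $|\bar\theta-1/2|\le2^{d-1}\gamma$, the error is at least

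$$\tfrac12\exp\{-m(\gamma^2/2+C_d\gamma^3)-O(\sqrt m)\}.\qquad\square$$

### D.2 Proof of Theorem 4

Use (B.3) with $t=\lceil C_1\log(2NK)\rceil$ for a large constant $C_1$. A union bound gives $\mathbb P(\widehat{\mathbf A}\ne\mathbf A)\le1/(2N)$. The minimization in (6) examines at most $2^{|H|}\le2^{t+1}$ patterns. This is polynomial in $N$ and $J$, because $K\le dJ$. All other operations also take polynomial time.

The bound on the item parameters is trivial unless $N\ge C\log(2NJ)$. In that case, with probability at least $1-1/(4N)$, every pattern on every $\mathcal K_j$ is held by at least $\epsilon^dN/2$ subjects. Given such an $\mathbf A$, apply Hoeffding's inequality to the at most $2^dJ$ class means computed from the true profiles. They all satisfy the stated bound with probability at least $1-1/(4N)$. When $\widehat{\mathbf A}=\mathbf A$, these means are the estimates $\widehat\theta_j(\alpha)$. $\square$

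## E Proof of Example 2

Fix $N$. For a labeling $\mathbf A'$, let $f_{\mathbf A'}(x)$ be the smallest squared loss on a two-attribute item with response column $x\in\{0,1\}^N$. Then $f_{\mathbf A'}(x)=0$ exactly when $x$ is a nondecreasing function of the labels. Two subjects have the same label exactly when all such $x$ agree on them. Thus $f_{\mathbf A'}$ determines the partition of the subjects induced by $\mathbf A'$.

Let $\mathbf A^*$ minimize the total loss on the two-attribute items alone, and let $\widehat{\mathbf A}$ be the modified GNPC estimator. The pure items contribute between 0 and $2N^2$ to (2). The two-attribute losses of $\widehat{\mathbf A}$ and $\mathbf A^*$ therefore differ by at most $2N^2$.

Given $\mathbf A$, the two-attribute response columns are independent and identically distributed, with full support. If $f_{\mathbf A'}\ne f_{\mathbf A''}$, the difference of their losses is a random walk with bounded increments that are not identically zero. Its probability of lying in $[-2N^2,2N^2]$ tends to zero as $J_N\to\infty$. There are finitely many labelings. So for $J_N$ large enough, $\widehat{\mathbf A}$ and $\mathbf A^*$ induce the same partition with probability at least $1-1/N$.

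Condition on the two-attribute responses and on which subjects have profile $(1,1)$. This fixes the partition of $\mathbf A^*$, which admits at most 24 labelings. The profiles of the other subjects remain independent and uniform on three values. Each of those labelings is therefore correct for at most a fraction $1/3+o_p(1)$ of these subjects. They make up a fraction $3/4+o_p(1)$ of the sample, so the misclassification rate is at least $1/2-o_p(1)$. $\square$
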